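# Optimal Second-order Conditions in the Class of M. Sama and Their Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best necessary and, in finite dimension, the best sufficient optimality condition that use only Sama's second-order derivatives of a continuous ℓ-stable function at a stationary point. On the line they coincide with Sama's conditions. In $\mathbb R^n$, $n\ge2$, they cannot be expressed by a first-order formula over the reals, and for $n\ge4$ they are undecidable even for rational piecewise linear data. Both lower bounds also hold for the subgradient graphical derivative. In infinite dimension Sama's derivatives never guarantee a local minimum.

*2020 Mathematics Subject Classification.* 49J52, 49K10, 90C30, 03D35.

*Key words and phrases.* ℓ-stable function, contingent derivative, Peano derivative, optimality conditions, undecidability.

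## 1. Introduction and preliminaries

M. Sama [15] obtained second-order optimality conditions by differentiating a calm Clarke gradient. K. Pastor [14] identified Sama's class, in any Banach space, with the continuous ℓ-stable functions. He also showed that Sama's conditions detect less than those based on Peano derivatives, which use the values of the function. We ask how much of this loss can be removed by making better use of Sama's derivatives.

Let $X\neq\{0\}$ be a real Banach space with unit sphere $S_X$ and closed balls $B(x;r)$. The space $\mathbb R^n$ carries the Euclidean norm. The symbols $f^\circ$ and $\partial f$ stand for the Clarke derivative and gradient [9], $\operatorname{med}$ is the median of three numbers, and $t_+=\max\{t,0\}$.

**Definition 1.1.** The class $\mathcal F_0$ consists of the functions $f\colon X\to\mathbb R$ that are Lipschitz near $0$, vanish at $0$, and satisfy, for some $M>0$ and all $x$ near $0$,
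$$\|x^*\|\le M\|x\|,\quad\forall\,x^*\in\partial f(x).$$

This is Sama's class $\mathcal F(0)$, normalized by $f(0)=0$ and $f_s'(0)=0$. By the mean value theorem, $f\in\mathcal F_0$ exactly when $f(0)=0$ and, for some $C$, the function $f$ is $Cr$-Lipschitz on $B(0;r)$ for all small $r$. Its Peano derivatives are
$$f_P'^{\ell}(0;h)=\liminf_{t\downarrow0}\frac{2f(th)}{t^2},\qquad f_P'^{u}(0;h)=\limsup_{t\downarrow0}\frac{2f(th)}{t^2}.$$

Consider all sequences $t_k\downarrow0$, $h_k\to h$, $x_k^*\in\partial f(t_kh_k)$. The limits of $x_k^*/t_k$ form the *subgradient graphical derivative* $D_c\partial f(0,0)(h)$. For $v\in X$, the limits of $\langle x_k^*,v\rangle/t_k$ form *Sama's derivative*
$$D_f(h,v):=D_c\langle\partial f,v\rangle(0,0)(h).$$
In $\mathbb R^n$, compactness gives $D_f(h,v)=\langle D_c\partial f(0,0)(h),v\rangle$.

We call $0$ an *isolated minimizer of second order* if $f(x)\ge A\|x\|^2$ near $0$ for some $A>0$.

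**Theorem 1.2.** [15, Propositions 6.1 and 6.3], [14, Corollary 3.4] *Let $f\in\mathcal F_0$.*

(a) *If $0$ is a local minimizer, then $\max D_f(h,h)\ge0$ for all $h$.*

(b) *If $X=\mathbb R^n$ and $\min D_f(h,h)>0$ for all $h\neq0$, then $0$ is an isolated minimizer of second order.*

The hypothesis of (b) is positive definiteness of the subgradient graphical derivative. Using the limiting subdifferential, Chieu, Hien, Nghia and Tuan [7] proved its sufficiency at proximal stationary points of lower semicontinuous functions. It is also necessary for quadratic growth in several regular classes [7, 8].

These conditions involve only the diagonal $v=h$. To describe all pairs, put
$$\sigma_f(h,v)=\limsup_{t\downarrow0,\ h'\to h}\frac{f^\circ(th';v)}{t}.$$

**Lemma 1.3.** *For $f\in\mathcal F_0$ we have $D_f(h,v)=[-\sigma_f(h,-v),\sigma_f(h,v)]$.*

*Proof.* For small $\varepsilon$, the map $(t,h')\mapsto\langle\partial f(th'),v\rangle/t$ is upper semicontinuous on the connected set $(0,\varepsilon)\times B(h;\varepsilon)$, and its values are nonempty compact intervals. Its image is therefore a bounded interval. The set $D_f(h,v)$ is the intersection of the closures of these nested intervals. □

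Thus knowing all of Sama's derivatives amounts to knowing $\sigma_f$, which is a gauge in the following sense.

**Definition 1.4.** A *gauge* is a function $\sigma\colon X\times X\to\mathbb R$ that is upper semicontinuous and positively homogeneous in the first variable, sublinear in the second, and satisfies $|\sigma(h,v)|\le M\|h\|\|v\|$ for some $M$. We put
$$G_\sigma(h)=\{z\in X^*;\ \langle z,v\rangle\le\sigma(h,v),\ \forall\,v\in X\},\qquad \mathcal F_\sigma=\{f\in\mathcal F_0;\ \sigma_f=\sigma\}.$$
The gauge is *realizable* if $\mathcal F_\sigma\neq\emptyset$.

The *cost* of the segment from $x$ to $y$ is
$$c(x,y)=\int_0^1\sigma(x+s(y-x),y-x)\,ds,$$
and the cost of a polygonal path is the sum of the costs of its segments. Let $d(x,y)$ be the infimum of the costs of polygonal paths from $x$ to $y$, and let
$$p_\sigma(h)=-d(h,0),\qquad q_\sigma(h)=d(0,h).$$
We study the conditions
$$q_\sigma(h)\ge0,\quad\forall\,h\in X,\tag{N}$$
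$$p_\sigma(h)>0,\quad\forall\,h\in X\setminus\{0\}.\tag{S}$$

Section 2 describes all possible triples formed by Sama's derivative and the two Peano derivatives. Section 3 deduces that, among conditions on $\sigma_f$, (N) is the best necessary one and, in $\mathbb R^n$, (S) is the best sufficient one. Section 4 contains the lower bounds: neither condition has a first-order description for $n\ge2$, and neither is decidable for $n\ge4$.

Path costs of this kind are standard for Hamilton–Jacobi inequalities [10]. Line integrals and truncation arguments were used by Borwein, Moors and Wang [5] to prescribe first-order subdifferentials, and we adapt those ideas to second order. Simulating Turing machines by maps of rectangles and three-dimensional flows is due to Moore [12]; see also [2, 6]. We give the continuous piecewise affine version that we need in full. In complexity results such as [1] the input is a polynomial objective, whereas here it is the generalized second derivative.

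## 2. Arbitrary dimension

Fix a gauge $\sigma$. A function $g$ is *dominated* by $\sigma$ if $g(y)-g(x)\le c(x,y)$ for all $x,y$. Equivalently, $g$ is locally Lipschitz and $g^\circ\le\sigma$. One implication follows by integration along segments. The other follows from the bound on $\sigma$, its upper semicontinuity, and
$$\frac{g(y+tv)-g(y)}t\le\int_0^1\sigma(y+stv,v)\,ds.$$
Let $\mathcal P(\sigma)$ be the set of dominated functions with $g(tx)=t^2g(x)$ for all $t\ge0$ and $x\in X$.

**Lemma 2.1.** *The set $\mathcal P(\sigma)$ is nonempty if and only if every closed polygonal path has nonnegative cost. In that case $p_\sigma$ is its least element and $q_\sigma$ its greatest.*

*Proof.* If $g\in\mathcal P(\sigma)$, then $g(y)-g(x)\le d(x,y)$. Hence closed paths have nonnegative cost and $p_\sigma\le g\le q_\sigma$.

Conversely, suppose closed paths have nonnegative cost. Then $d(x,y)\ge-c(y,x)$, $d(0,0)=0$ and $d(tx,ty)=t^2d(x,y)$. The inequalities $d(0,y)\le d(0,x)+c(x,y)$ and $d(x,0)\le c(x,y)+d(y,0)$ show that $q_\sigma,p_\sigma\in\mathcal P(\sigma)$. □

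**Theorem 2.2.** *Let $\sigma$ be a gauge and $p,q\colon X\to\mathbb R$. There is $f\in\mathcal F_0$ with*
$$\sigma_f=\sigma,\qquad f_P'^{\ell}(0;\cdot)=2p,\qquad f_P'^{u}(0;\cdot)=2q$$
*if and only if $p,q\in\mathcal P(\sigma)$ and $p\le q$. In that case $f$ can be chosen so that*
$$p(x)-\|x\|^3<f(x)<q(x)+\|x\|^3,\quad\forall\,x\ne0.\tag{2.1}$$
*If $X=\mathbb R^n$, we can require in addition that $f\in C^1$ and $D_c\partial f(0,0)=G_\sigma$.*

*Proof.* Step 1 proves necessity, and the remaining steps construct $f$.

*Step 1.* Given $f$, put $f_t(x)=f(tx)/t^2$. For fixed $x,y$ and small $t$,
$$f_t(y)-f_t(x)\le\int_0^1\frac{f^\circ(t(x+s(y-x));y-x)}{t}\,ds.$$
The integrands are uniformly bounded, so Fatou's lemma gives $\limsup_{t\downarrow0}(f_t(y)-f_t(x))\le c(x,y)$. Thus $p=\liminf f_t$ and $q=\limsup f_t$ are dominated. Their homogeneity and the inequality $p\le q$ are clear.

*Step 2.* Let $p\le q$ belong to $\mathcal P(\sigma)$. Put $\theta(r)=\sin^2\log\log(e+1/r)$, $g(0)=0$, and
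$$g(x)=(1-\theta(\|x\|))\,p(x)+\theta(\|x\|)\,q(x),\quad x\ne0.$$
Then $p\le g\le q$, and the Peano derivatives of $g$ are $2p$ and $2q$. Since $0\le q(x)-p(x)\le M\|x\|^2$, we have
$$g^\circ(x;v)\le\sigma(x,v)+M\|x\|^2|\theta'(\|x\|)|\,\|v\|,\quad x\neq 0.\tag{2.2}$$
Note that $r\theta'(r)\to0$ as $r\downarrow0$.

*Step 3.* We select slopes to be inserted into $g$. By the Hahn–Banach theorem, $\sigma(h,\cdot)$ is the support function of $G_\sigma(h)$. For $k\ge1$ let $E_k\subset S_X$ be a maximal set with mutual distances at least $1/k$. For $a\in E_k$ let $Z_{k,a}$ be the union of the sets $G_\sigma(h)$ over $h\in S_X\cap B(a;1/k)$.

For each $a,w\in E_k$ form a pair $(y,z)$, where $y=a+w/(4k)$ and $z\in Z_{k,a}$ maximizes $\langle\cdot,w\rangle$ on $Z_{k,a}$ up to an error $1/k$. These points $y$ are at least $1/(4k^2)$ apart. If $X=\mathbb R^n$, add for each $a$ finitely many pairs $(y,z)$, with new distinct points $y\in B(a;1/(4k))$, whose second components form a $1/k$-net in $Z_{k,a}$.

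Call the resulting set of pairs $A_k$. Its points $y$ are uniformly separated and satisfy $3/4\le\|y\|\le5/4$. Moreover:

(i) for $(y,z)\in A_k$ there is $h\in S_X$ with $z\in G_\sigma(h)$ and $\|y-h\|\le2/k$;

(ii) for $h,v\in S_X$ there is $(y,z)\in A_k$ with $\|y-h\|\le2/k$ and $\langle z,v\rangle\ge\sigma(h,v)-(2M+1)/k$;

(iii) if $X=\mathbb R^n$, $h\in S_X$ and $z_0\in G_\sigma(h)$, there is $(y,z)\in A_k$ with $\|y-h\|\le2/k$ and $\|z-z_0\|\le1/k$.

*Step 4.* Let $t_k=4^{-k}$. Choose $0<\rho_k\le t_k^3$ so that the points $t_ky$, $(y,z)\in A_k$, are at least $4\rho_k$ apart. The balls $B(t_ky;\rho_k)$ lie in the annulus $t_k/2\le\|x\|\le3t_k/2$. Taken over all $k$, they form a disjoint family that is locally finite in $X\setminus\{0\}$. Put $f=g$ outside these balls, and on $B(t_ky;\rho_k)$ put
$$f(x)=\operatorname{med}\bigl(g(x)-\eta(x),\ g(t_ky)+t_k\langle z,x-t_ky\rangle,\ g(x)+\eta(x)\bigr),$$
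where $\eta(x)=t_k^2(\rho_k-\|x-t_ky\|)_+$. This formula remains valid in a neighbourhood of the ball.

Near $t_ky$ the function $f$ is affine with derivative $t_kz$. On the ball we have $|f(x)-g(x)|\le t_k^5\le\|x\|^3/2$. With $h$ as in (i), the rules for maxima and minima give there
$$f^\circ(x;v)\le\max\{g^\circ(x;v)+t_k^2\|v\|,\ \sigma(t_kh,v)\},\qquad\|t_kh-x\|\le 2t_k/k+t_k^3.$$
Together with (2.2), this shows that for each $\varepsilon>0$ and all sufficiently small $x\neq0$,
$$f^\circ(x;v)\le\sup_{\|x'-x\|\le\varepsilon\|x\|}\sigma(x',v)+\varepsilon\|x\|\|v\|,\quad\forall\,v\in X.\tag{2.3}$$

As $f$ is continuous at $0$, integrating (2.3) along segments shows that $f\in\mathcal F_0$. Upper semicontinuity and (2.3) give $\sigma_f\le\sigma$, and (ii) gives $\sigma_f\ge\sigma$. The bound on $f-g$ gives (2.1) and the required Peano derivatives.

*Step 5.* Let $X=\mathbb R^n$. Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $\mathbb R^n\setminus\{0\}$ with compact supports. Choose even mollifiers $\varphi_i$ of radii $\delta_i$ so small that on $\operatorname{supp}\chi_i$
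$$\delta_i\le\|x\|^2,\qquad(1+\|\nabla\chi_i(x)\|)\,|(f*\varphi_i-f)(x)|\le2^{-i-2}\|x\|^3,$$
and that $f*\varphi_i=f$ near each of the finitely many points $t_ky$ in $\operatorname{supp}\chi_i$.

Put $\tilde f=\sum_i\chi_i\,(f*\varphi_i)$ and $\tilde f(0)=0$. Then $\tilde f=f$ near every $t_ky$, and $|\tilde f(x)-g(x)|\le\frac34\|x\|^3$. In the identity
$$\nabla\tilde f=\sum_i\chi_i\,(\nabla f*\varphi_i)+\sum_i(f*\varphi_i-f)\nabla\chi_i,$$
the first sum at $x$ is an average of gradients of $f$ over $B(x;\|x\|^2)$, and the second has norm at most $\|x\|^3/4$. Hence (2.3) and its consequences hold for $\tilde f$, and $\tilde f\in C^1$. The equality $\sigma_{\tilde f}=\sigma$ gives $D_c\partial\tilde f(0,0)(h)\subset G_\sigma(h)$, and (iii) gives the opposite inclusion. □

**Corollary 2.3.** *A gauge is realizable if and only if all closed polygonal paths have nonnegative cost. For $f\in\mathcal F_\sigma$ and $h\in X$,*
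$$\min D_f(h,h)\le2p_\sigma(h)\le f_P'^{\ell}(0;h)\le f_P'^{u}(0;h)\le2q_\sigma(h)\le\max D_f(h,h).\tag{2.4}$$
*For each realizable $\sigma$, some $f\in\mathcal F_\sigma$ gives equality in the second and fourth inequalities for all $h$.*

*Proof.* The outer inequalities follow from $2c(h,0)=\sigma(h,-h)$ and $2c(0,h)=\sigma(h,h)$. The rest follows from Lemma 2.1 and Theorem 2.2. □

The chain (2.4) contains Propositions 3.3, 3.8 and 3.9 of [14], and its inner bounds cannot be improved for any realizable $\sigma$.

## 3. Optimization results

For $X=\mathbb R^n$ put
$$\mathcal G_\sigma=\{f\in\mathcal F_0\cap C^1;\ D_c\partial f(0,0)=G_\sigma\}\subset\mathcal F_\sigma.$$
By Theorem 2.2 this set is nonempty whenever $\sigma$ is realizable. For its members the Clarke and limiting subdifferentials agree.

**Theorem 3.1.** *Let $\sigma$ be a realizable gauge.*

(a) *Some $f\in\mathcal F_\sigma$ has a local minimum at $0$ if and only if* (N) *holds.*

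(b) *If $X=\mathbb R^n$, then every $f\in\mathcal F_\sigma$ has a local minimum at $0$ if and only if* (S) *holds. Moreover,*
$$\min_{f\in\mathcal F_\sigma}\ \liminf_{x\to0}\frac{f(x)}{\|x\|^2}=\min_{h\in S_X}p_\sigma(h),$$
*so* (S) *gives an isolated minimizer of second order.*

(c) *If $\dim X=\infty$, then for every $f\in\mathcal F_\sigma$ there is $\tilde f\in\mathcal F_\sigma$ with the same Peano derivatives and no local minimum at $0$.*

*For $X=\mathbb R^n$, statements* (a) *and* (b) *also hold with $\mathcal G_\sigma$ in place of $\mathcal F_\sigma$.*

*Proof.* Adding $\pm\|x\|^3$ preserves $\mathcal F_\sigma$ and $\mathcal G_\sigma$. In $\mathbb R^n$ we take the functions supplied by Theorem 2.2 in $\mathcal G_\sigma$, which proves the last assertion along with the others.

(a) Necessity follows from (2.4). If (N) holds, apply Theorem 2.2 with $p=q=q_\sigma$. By (2.1), $f(x)+\|x\|^3>0$ for $x\ne0$.

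(b) Let $f\in\mathcal F_\sigma$, $t_k\downarrow0$, and $h_k\to h$ in $S_X$. The functions $f_t(x)=f(tx)/t^2$ are uniformly Lipschitz on the unit ball for small $t$, so $\liminf f_{t_k}(h_k)\ge p_\sigma(h)$. Compactness of $S_X$ gives the inequality "$\ge$", and hence the sufficiency of (S).

The function $f$ of Theorem 2.2 with $p=q=p_\sigma$ gives equality. If $p_\sigma(h)\le0$ for some $h\ne0$, then $f(th)-\|th\|^3<0$ for all $t>0$, so $f-\|\cdot\|^3$ has no local minimum at $0$.

(c) Choose $M$ with $f(x)\le M\|x\|^2$ near $0$, and vectors $e_k\in S_X$ with mutual distances at least $1/2$. With $t_k=4^{-k}$, put
$$\tilde f(x)=f(x)-(M+1)\sum_kt_k\bigl(t_k-20\|x-t_ke_k\|\bigr)_+.$$
The summands have disjoint supports, $\tilde f\in\mathcal F_0$, and $\tilde f(t_ke_k)\le-t_k^2$ for large $k$. On the $k$-th support we have $\|x/\|x\|-e_k\|\le1/10$. So for each $h\in S_X$ the open cone $\{x\neq 0;\ \|x/\|x\|-h\|<1/10\}$ meets at most one support. Thus $\tilde f=f$ near $0$ in this cone, and the derivatives at $h$ are unchanged. □

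**Corollary 3.2.** *For $X=\mathbb R$ and $\sigma=\sigma_f$, conditions* (N) *and* (S) *are those of Theorem 1.2.*

*Proof.* The functions $\sigma(h,h)/2$ and $-\sigma(h,-h)/2$ are $C^1$, and their derivatives at $h$ are endpoints of $G_\sigma(h)$. They therefore belong to $\mathcal P(\sigma)$, so the outer inequalities in (2.4) are equalities. □

In higher dimension the best paths need not be radial. The next lemma lets us prescribe them.

**Lemma 3.3.** *Let $n\ge2$ and let $a,V\colon\mathbb R^n\to\mathbb R^n$ be positively homogeneous and $L$-Lipschitz, $L\ge1$. Assume*
$$\langle V(x)-V(y),x-y\rangle\le-\|x-y\|^2,\quad\forall\,x,y,\tag{3.1}$$
*and let $\Phi_t$ be the flow of $V$. Then the gauge*
$$\sigma(h,v)=\langle a(h),v\rangle+2L^2\sum_{i<j}|V_i(h)v_j-V_j(h)v_i|\tag{3.2}$$
*is realizable, and $p_\sigma=q_\sigma=P$, where*
$$P(x)=-\int_0^\infty\langle a(\Phi_tx),V(\Phi_tx)\rangle\,dt.$$

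*Proof.* The flow is positively homogeneous. By (3.1), $\Phi_t$ is $e^{-t}$-Lipschitz and $\|V(x)\|\ge\|x\|$. The function $\langle a,V\rangle$ is $2L^2r$-Lipschitz on $B(0;r)$. Hence $P$ is homogeneous of degree two and $L^2r$-Lipschitz on $B(0;r)$.

Let $P$ be differentiable at $x\ne0$, and put $\zeta=\nabla P(x)-a(x)$. Differentiating $P(\Phi_tx)$ at $t=0$ gives $\langle\zeta,V(x)\rangle=0$. Also $\|\zeta\|\le2L^2\|x\|\le2L^2\|V(x)\|$. By Lagrange's identity,
$$\langle\zeta,v\rangle\le2L^2\|V(x)\|\operatorname{dist}(v,\mathbb RV(x))\le2L^2\sum_{i<j}|V_i(x)v_j-V_j(x)v_i|.$$
Thus $\langle\nabla P(x),v\rangle\le\sigma(x,v)$. The Clarke gradient is the convex hull of limits of gradients [9, Theorem 2.5.1], so $P\in\mathcal P(\sigma)$.

Now let $g\in\mathcal P(\sigma)$. Since $\sigma(x,\pm V(x))=\pm\langle a(x),V(x)\rangle$, the derivative of $t\mapsto g(\Phi_tx)$ equals $\langle a,V\rangle(\Phi_tx)$ almost everywhere. Integration over $[0,\infty)$ gives $g=P$. Lemma 2.1 and Theorem 2.2 finish the proof. □

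If $Q$ is homogeneous of degree two with Lipschitz gradient, replacing $a$ by $a+\nabla Q$ (and enlarging $L$) replaces $P$ by $P+Q$.

**Example 3.4.** In $\mathbb R^2$ take
$$V(x)=(-x_1-x_2,\ x_1-x_2),\qquad a^\pm(x)=\pm(x_2,-x_1),\qquad L=\sqrt2.$$
Then $\|\Phi_tx\|=e^{-t}\|x\|$ and $\langle a^\pm(x),V(x)\rangle=\mp\|x\|^2$, so $P^\pm(x)=\pm\|x\|^2/2$. For both gauges $\sigma^\pm$, every corresponding function satisfies
$$D_f(h,h)=[-4\|h\|^2,\,4\|h\|^2].$$
Thus Theorem 1.2 and the positive definiteness test of [7] are inconclusive in every direction. Yet Theorem 3.1(b) shows that $0$ is an isolated minimizer of second order for all $f\in\mathcal F_{\sigma^+}$. The members of $\mathcal F_{\sigma^-}$ are the negatives of these functions, and (N) rejects them.

## 4. Lower bounds

A map $\mathbb R^n\to\mathbb R^n$ is *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering $\mathbb R^n$. A gauge is *piecewise linear* if
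$$\sigma(h,v)=\max_{1\le i\le m}\langle a_i(h),v\rangle,\quad\text{that is,}\quad G_\sigma(h)=\operatorname{co}\{a_1(h),\dots,a_m(h)\},$$
with piecewise linear $a_i$. It is *rational* if the cones and matrices are given by rational numbers. Expanding the absolute values shows that (3.2) is piecewise linear when $a$ and $V$ are.

**Definition 4.1.** An *elementary condition* on a set-valued map $G\colon\mathbb R^n\rightsquigarrow\mathbb R^n$ is a sentence built from the relation $z\in G(h)$ and polynomial inequalities with real coefficients, using finitely many logical connectives and quantifiers over real variables.

Both conditions of Theorem 1.2 are elementary. Tangent cones, normal cones and coderivatives of $G$ can also be used in such sentences.

**Theorem 4.2.** *Let $n\ge2$. On the realizable piecewise linear gauges $\sigma$ in $\mathbb R^n$, neither* (S) *nor* (N) *is equivalent to an elementary condition on $G_\sigma$.*

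*Proof.* For parameters $\lambda,\tau>0$ put
$$V(x)=-2x-2x_1e_2,\qquad b(x_1,x_2)=(\min\{x_2,\,2\tau x_1-x_2\})_+,$$
$$Q(x)=\lambda x_1^2+(x_2-2\tau x_1)_+^2+(-x_2)_+^2+\sum_{i\ge3}x_i^2,\qquad a=\nabla Q-2b\,e_1.$$
Lemma 3.3 applies with $L=10(1+\lambda+\tau^2)$. It gives realizable piecewise linear gauges for which the relation $z\in G_\sigma(h)$ is semialgebraic in $(\lambda,\tau,h,z)$.

Here $\Phi_tx=e^{-2t}(x-2tx_1e_2)$. Therefore $P=Q$ for $x_1\le0$, and for $x_1>0$
$$P(x)=Q(x)-x_1^2\,U(x_2/x_1),\qquad U(y)=2\int_0^\infty e^{-2s}\,b(1,y-s)\,ds.$$
We have $U=0$ on $(-\infty,0]$ and $U'=2(b(1,\cdot)-U)$. Solving this equation gives
$$U'(y)=\begin{cases}1-e^{-2y}&\text{if }0\le y\le\tau,\\ -1+(2e^{2\tau}-1)e^{-2y}&\text{if }\tau\le y\le2\tau,\\ -2U(y)&\text{if }y\ge2\tau.\end{cases}$$
So $U$ attains its maximum at $y^*=\frac12\log(2e^{2\tau}-1)\in(\tau,2\tau)$, with value
$$\mu(\tau)=b(1,y^*)=\tau-\tfrac12\log(2-e^{-2\tau}).$$
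Since $P(e_1+y^*e_2)=\lambda-\mu(\tau)$, the formula for $P$ yields
$$\text{(S)}\iff\lambda>\mu(\tau),\qquad\text{(N)}\iff\lambda\ge\mu(\tau).$$

By the Tarski–Seidenberg theorem [4], an elementary condition selects a semialgebraic set of parameters. If (S) or (N) were elementary, $\mu$ would be semialgebraic, and so would be
$$\tau-\mu(\tau)-\tfrac12\log2=\tfrac12\log\bigl(1-\tfrac12e^{-2\tau}\bigr).$$
The reciprocal of this function grows exponentially in absolute value, whereas semialgebraic functions grow at most polynomially at $+\infty$ [4]. This is a contradiction. □

**Corollary 4.3.** *Let $n\ge2$. Every elementary condition on $D_c\partial f(0,0)$ that is sufficient for a local minimum of $f\in\mathcal F_0$ at $0$ can be replaced by an elementary sufficient condition satisfied by strictly more functions.*

*Proof.* Call the condition $\mathcal C$. If $\sigma$ is realizable and $G_\sigma$ satisfies $\mathcal C$, then (S) holds by Theorem 3.1 for $\mathcal G_\sigma$. By Theorem 4.2, some realizable piecewise linear $\sigma$ satisfies (S) while $G_\sigma$ violates $\mathcal C$. The condition "$\mathcal C$ or $G=G_\sigma$" has the required properties. □

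From dimension four on, algorithms do not suffice either.

**Theorem 4.4.** *Fix $n\ge4$. No algorithm decides whether a given realizable rational piecewise linear gauge on $\mathbb R^n$ satisfies* (S)*, and none decides whether it satisfies* (N)*. Equivalently, it is undecidable whether all $f\in\mathcal F_\sigma$ have a local minimum at $0$, and whether some $f\in\mathcal F_\sigma$ does. The same holds for $\mathcal G_\sigma$.*

We use deterministic Turing machines with one two-way infinite tape. A configuration has finitely many nonblank symbols. A step rewrites the scanned symbol, changes the state, and moves the head by at most one cell. The machine halts when no rule applies. It is *reversible* if distinct configurations never have the same successor. It is known that no algorithm decides whether a given reversible machine halts from a given configuration; see [3, 11] and, for one tape, [13].

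**Lemma 4.5.** *From a reversible machine and a configuration one can compute a point $\xi^0\in\mathbb Q^3$ and a compactly supported, continuous, rational piecewise affine field $w\colon\mathbb R^3\to\mathbb R^3$ with $|w_3|\le1$ and the following property. The forward trajectory of $\xi^0$ meets $\{\xi_3\le-2\}$ if the machine halts, and stays in $\{\xi_3\ge2\}$ otherwise.*

*Proof.* *Step 1.* We encode the machine by rectangles, as in [12]. Let the alphabet be $\{0,\dots,m-1\}$, with blank $0$. For a word or a finitely supported sequence $\alpha$ put $[\alpha]=\sum_{i\ge1}2\alpha_i(2m)^{-i}$. For a word put $I_\alpha=[\alpha]+[0,(2m)^{-|\alpha|}]\subset[0,1]$. Two such intervals meet only if one word is a prefix of the other.

A configuration consists of a state $i\ge1$, the sequence $\alpha$ read leftwards from the cell left of the head, and the sequence $\beta$ read rightwards from the scanned cell. Its code is $(2i+[\alpha],\,2+[\beta])$. Enumerate as $R_1,R_2,\dots$ the finitely many disjoint rectangles $(2i+I_\alpha)\times(2+I_\beta)$ with one-letter words $\alpha,\beta$.

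If a rule applies on $R_j$, it changes the state to some $i'$ and replaces the two one-letter prefixes by words $\alpha',\beta'$ of total length two. On codes it acts as an affine bijection
$$F_j\colon R_j\to R_j'=(2i'+I_{\alpha'})\times(2+I_{\beta'})$$
with linear part $\operatorname{diag}(\lambda_j,1/\lambda_j)$, where $\lambda_j\in\{1/(2m),1,2m\}$. These images are disjoint, because otherwise some configuration would have two predecessors. If no rule applies, call $j$ *halting* and put $F_j(y)=y-(0,5)$, $R_j'=F_j(R_j)$. The whole family $(R_j')$ is then disjoint.

*Step 2.* Consider a finite disjoint family of compact convex rational polygons. A *move* replaces one polygon $\Pi$ by its image under
$$y\mapsto y+\psi(y)e,$$
where $e\in\{e_1,e_2\}$ and $\psi$ is a rational affine function that is constant in the direction $e$. We require that the convex hull $H$ of $\Pi$ and its image miss the other polygons. The inverse of a move is a move.

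We realize the maps $F_j$ by moves. Take a large integer $\Lambda$ and put $c_j=(j\Lambda,j\Lambda)$. Treat the $R_j$ in order of nonincreasing height of their lower edges. Translate $R_j$ upwards until its centre has height $j\Lambda$, and then rightwards until its centre is $c_j$. An untreated rectangle whose horizontal projection meets that of $R_j$ lies entirely below $R_j$. Hence, for large $\Lambda$, all these translations are moves.

Next apply $\operatorname{diag}(\lambda_j,1/\lambda_j)$ about $c_j$, using the four shears in
$$\begin{pmatrix}\lambda&0\\0&1/\lambda\end{pmatrix}=\begin{pmatrix}1&\lambda-\lambda^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/\lambda&1\end{pmatrix}\begin{pmatrix}1&\lambda-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
For large $\Lambda$ these take place in $B(c_j;\Lambda/4)$, so they are moves too. Finally, run backwards the translation procedure for the family $(R_j')$.

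The total effect on $R_j$ is $F_j$. All hulls $H$ lie in $[2,K]\times[-K,K]$ for some integer $K$. Those belonging to a nonhalting $j$ lie in $\{y_2\ge2\}$.

*Step 3.* Let $\omega(s)=\operatorname{med}(0,s,1)$. For a move put $\chi(y)=(1-k\operatorname{dist}_\infty(y,H))_+$, with an integer $k\ge1$ so large that $\chi$ vanishes on the other polygons. Consider
$$\frac{dy}{ds}=\operatorname{med}\bigl(-\chi(y),\ \omega(s+\psi(y))-\omega(s),\ \chi(y)\bigr)\,e.\tag{4.1}$$
The right side is continuous, piecewise affine, compactly supported in $(s,y)$, and of norm at most one.

For real $\gamma$, the function $\omega(s+\gamma)-\omega(s)$ has constant sign, modulus at most one, and integral $\gamma$. Therefore the solution of (4.1) that equals $y\in\Pi$ for very negative $s$ is
$$y+e\int_{-\infty}^s\bigl(\omega(t+\psi(y))-\omega(t)\bigr)\,dt.$$
It stays in $H$ and ends at $y+\psi(y)e$. Points of the other polygons stay fixed.

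Shift the right sides for the successive moves into successive disjoint $s$-intervals inside $(1,T-1)$, where $T$ is a large integer. Let $Y(s,y)$ be their sum. Then $\|Y\|\le1$, and $Y=0$ for $y_1\le1$.

*Step 4.* In the variables $\xi=(s,y_1,y_2)$ define $w$ by
$$\dot s=\min\{y_1,\ 1+K\operatorname{dist}(s,[1,T-1])\},\qquad\dot y=Y(s,y)-(s-\operatorname{med}(0,s,T))\,e_1.$$
Start at $(0,y)$ with $y\in R_j$. As $s$ runs from $0$ to $T$ we have $\dot s\ge1$, with equality on $[1,T-1]$. So the trajectory performs the moves and reaches $(T,y')$, where $y'=F_j(y)$.

It then follows the half circle $\dot s=y_1$, $\dot y_1=-(s-T)$ to $(T,-y_1',y_2')$. It returns along a segment to $(0,-y_1',y_2')$, and follows the half circle $\dot s=y_1$, $\dot y_1=-s$ to $(0,y')$. The coordinate $y_2$ is constant during this return, and the whole circuit takes time at least $2\pi$.

Let $\xi^0=(0,y^0)$, where $y^0$ is the code of the initial configuration. If the machine never halts, the trajectory consists of circuits with nonhalting $j$ and stays in $\{y_2\ge2\}$. If it halts, some circuit ends in $\{y_2\le-2\}$.

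All circuits lie in the box $[-K,T+K]\times[-K,K]^2$. Choose a compactly supported, continuous, rational piecewise affine function $\nu\ge0$ with $\nu\ge\max_i|w_i|$ on this box. Replacing each $w_i$ by $\operatorname{med}(-\nu,w_i,\nu)$ gives compact support and preserves the circuits. All choices above are effective. □

*Proof of Theorem 4.4.* Take $w$ and $\xi^0$ from Lemma 4.5, and let $\xi(t)$ be the trajectory of $\xi^0$. Write $x=(\xi,r,x')\in\mathbb R^3\times\mathbb R\times\mathbb R^{n-4}$ and put
$$W(x)=\begin{cases}(r\,w(\xi/r),0,0)&\text{if }r>0,\\0&\text{if }r\le0.\end{cases}$$
Since $w$ has compact support, $W$ is continuous, and it is rational piecewise linear. Compute an integer $\kappa\ge1+\operatorname{Lip}W$ and let $V(x)=W(x)-\kappa x$. Then $V$ is $2\kappa$-Lipschitz and satisfies (3.1).

For $h_0=(\xi^0,1,0)$ we have $\Phi_th_0=e^{-\kappa t}(\xi(t),1,0)$, and hence
$$V_3(\Phi_th_0)=e^{-\kappa t}\bigl(w_3(\xi(t))-\kappa\xi_3(t)\bigr).$$
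This is negative when $\xi_3(t)\ge2$ and positive when $\xi_3(t)\le-2$. Thus the function
$$u(x)=\int_0^\infty\bigl(V_3(\Phi_tx)\bigr)_+^2\,dt,$$
which is nonnegative and homogeneous of degree two, satisfies $u(h_0)>0$ if and only if the machine halts. By the triangle inequality in $L^2(0,\infty)$,
$$\bigl|\sqrt{u(x)}-\sqrt{u(y)}\bigr|\le\sqrt2\,\kappa\,\|x-y\|.\tag{4.2}$$

Put
$$Q(x)=2\kappa^2\operatorname{dist}(x,\mathbb R_+h_0)^2=2\kappa^2\Bigl(\|x\|^2-\frac{\langle x,h_0\rangle_+^2}{\|h_0\|^2}\Bigr),\qquad a^\pm=\nabla Q\mp(V_3)_+\,e_3.$$
The maps $a^\pm$ are rational piecewise linear. Compute an integer $L$ that is a Lipschitz constant of $a^\pm$ and $V$. Lemma 3.3 gives realizable rational piecewise linear gauges $\sigma^\pm$ with
$$p_{\sigma^+}=Q+u,\qquad q_{\sigma^-}=Q-u.$$

The function $Q$ vanishes exactly on $\mathbb R_+h_0$. So $\sigma^+$ satisfies (S) if and only if the machine halts.

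If the machine halts, then $q_{\sigma^-}(h_0)<0$. If it does not, then $u=0$ on $\mathbb R_+h_0$, and (4.2) gives $u\le Q$. So $\sigma^-$ satisfies (N) if and only if the machine does not halt.

An algorithm for either condition would therefore solve the halting problem for reversible machines. The statements about $\mathcal F_\sigma$ and $\mathcal G_\sigma$ follow from Theorem 3.1. □

We leave open whether (S) and (N) are decidable for $n=2,3$, and whether the lower bounds persist when the functions are required to be $C^{1,1}$. Also, $\sigma_f$ records only the convex hulls of the sets $D_c\partial f(0,0)(h)$. When these sets are not convex, (S) and (N) remain valid, but we do not claim that they exhaust the information in the full graphical derivative.
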